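# A short proof that the rectified transport objective is finite and continuous

Claude

*Autonomous unpublished manuscript*

**Abstract**

Baptista, Marzouk and Zahm learn monotone triangular maps by minimizing a likelihood objective over an unconstrained function space. Their main theorem says that this objective is finite and continuous when the target density is dominated by a multiple of the standard Gaussian. Its proof uses a trace theorem and a weighted Hardy inequality obtained from Muckenhoupt's criterion. We give a proof that needs neither. After a rewriting of the rectifier, the theorem follows from the Cauchy–Schwarz inequality. The argument yields a local Lipschitz bound and also covers targets with polynomial tails. As complements, we treat the Gaussian-weighted version of the theorem and show that every critical point of the objective is a global minimizer.

## 1 Introduction

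A probability density $\pi$ on $\mathbb R^d$ can be encoded by an increasing triangular map that transports it to the standard Gaussian density $\eta$. Fitting such a map by maximum likelihood is a convex problem with a monotonicity constraint. Baptista, Marzouk and Zahm [1] remove the constraint by writing the $k$-th component as $\mathcal R_k(f)$, where $f$ is unconstrained and $\mathcal R_k$ is a nonlinear integral operator. The objective then becomes a non-convex functional $\mathcal L_k(f)$.

The main theorem of [1] is its Proposition 2, which states that $\mathcal L_k$ is finite and continuous on a Sobolev space $H^{1,k}(\mathbb R^k)$. The proof splits $\mathcal R_k(f)$ into a boundary value and an integral. It controls the first by a trace theorem and the second by a Hardy inequality. The later journal version [2] works in a weighted space and relies on the same two tools.

This note proves the theorem without either tool (Proposition 1). The boundary value cancels when $\mathcal R_k(f)$ is compared with $f$ itself, and a pointwise bound suffices for the remaining integral. We then add two results on which that proof does not depend. The first extends the theorem to the weighted space of [2] (Proposition 2). The second establishes the global optimality property that [1] proves for a finite-dimensional model and leaves open for $\mathcal L_k$ (Proposition 3).

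The proofs follow the references. §SM.1 contains the whole proof of the main theorem, and §SM.2 proves the two complements.

## 2 Triangular maps and the likelihood objective

For an increasing triangular map $S$, the Kullback–Leibler divergence between $\pi$ and the pullback of $\eta$ is, up to a constant, $\sum_k\mathcal J_k(S^k)$, where

$$\mathcal J_k(s)=\mathbb E_\pi\big[\tfrac12 s^2-\log\partial_k s\big].$$

Fix $k$ and write $x_{1:k}=(y,t)\in\mathbb R^{k-1}\times\mathbb R$ and $\partial=\partial_k$. When $k=1$, the variable $y$ is absent. From now on $\pi$ and $\eta$ denote the marginal densities of $x_{1:k}$. A bound $\pi\le C_\pi\eta$ on $\mathbb R^d$ passes to these marginals by integration.

Let $\varphi$ be the standard Gaussian density on $\mathbb R$. We write $\|\cdot\|_{L^2}$, $\|\cdot\|_\pi$ and $\|\cdot\|_\eta$ for the $L^2$ norms on $\mathbb R^k$ with respect to Lebesgue measure, $\pi$ and $\eta$. The space $H^{1,k}=H^{1,k}(\mathbb R^k)$ consists of the functions with a weak derivative $\partial f$ such that

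$$\|f\|_{H^{1,k}}^2:=\|f\|_{L^2}^2+\|\partial f\|_{L^2}^2<\infty.$$

As usual, we take the representative of $f$ that is locally absolutely continuous in $t$ for almost every $y$. This convention gives $f(y,0)$ its meaning.

## 3 Rectified transport maps

Given $g:\mathbb R\to\mathbb R_{>0}$, the rectifier and the objective of [1] are

$$\mathcal R_k(f)=f(y,0)+T\big(g(\partial f)\big),\qquad \mathcal L_k=\mathcal J_k\circ\mathcal R_k,\qquad\text{where } (Tv)(y,t):=\int_0^t v(y,\tau)\,d\tau.$$

Thus

$$\mathcal L_k(f)=\tfrac12\|\mathcal R_k(f)\|_\pi^2-\mathbb E_\pi[\log g(\partial f)].\tag{1}$$

We assume throughout that, for some $L<\infty$,

$$g\text{ and }\log g\text{ are }L\text{-Lipschitz.}\tag{2}$$

The modified soft-plus $g(\xi)=\log_2(1+2^\xi)$ used in [1] satisfies (2) with $L=1$, because $0<g'=1-2^{-g}\le\min(1,g)$.

The fundamental theorem of calculus gives $f(y,0)=f-T(\partial f)$, and hence

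$$\boxed{\ \mathcal R_k(f)=f+T\big(g(\partial f)-\partial f\big).\ }\tag{3}$$

This formula has no boundary term, so there is no trace to estimate. It leads directly to the main result.

**Proposition 1.** *Suppose that $\pi\le C_\pi\eta$ or, more generally, that for some $A<\infty$ and all $(y,t)$,*

$$\pi(y,t)\le A,\qquad \int_{\mathbb R}|\tau|\,\pi(y,\tau)\,d\tau\le A,\qquad \mathbb E_\pi[X_k^2]<\infty.\tag{4}$$

*Then $\mathcal L_k:H^{1,k}\to\mathbb R$ is well-defined and continuous. In fact, there is a constant $C$ such that, with $\|\cdot\|=\|\cdot\|_{H^{1,k}}$,*

$$|\mathcal L_k(f_1)-\mathcal L_k(f_2)|\le C\big(1+\|f_1\|+\|f_2\|\big)\,\|f_1-f_2\|.\tag{5}$$

Taking $\pi\le C_\pi\eta$ and the soft-plus $g$ recovers all of [1, Proposition 2].

The journal version [2] replaces $H^{1,k}$ by the space $V_k$ with norm $\|f\|_{V_k}^2=\|f\|_\eta^2+\|\partial f\|_\eta^2$. Since $\eta\le1$, the space $H^{1,k}$ embeds continuously in $V_k$. Changing one estimate in the proof of Proposition 1 gives (5) on this larger space.

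**Proposition 2.** *Suppose that $\pi\le C_\pi\eta$. Then $\mathcal L_k$ is finite on $V_k$ and satisfies (5) with $\|\cdot\|=\|\cdot\|_{V_k}$. If $g\in C^1$, then $\mathcal L_k$ is continuously Fréchet differentiable on $V_k$.*

We turn to optimality. By the chain rule, a convex $C^1$ function composed with a diffeomorphism of $\mathbb R^m$ has only global minimizers as critical points [1, Proposition 1]. That argument does not apply directly to $\mathcal L_k$, since inverting the derivative of $\mathcal R_k$ involves the possibly unbounded factor $1/g'(\partial f)$. A truncation removes this obstacle.

**Proposition 3.** *Suppose that $\pi\le C_\pi\eta$ and that $g\in C^1$ with $g'>0$. Let $f$ be a critical point of $\mathcal L_k$ on $H^{1,k}$ or on $V_k$, for instance a local minimizer. Then*

$$\mathcal L_k(\tilde f)\ge\mathcal L_k(f)+\tfrac12\|\mathcal R_k(\tilde f)-\mathcal R_k(f)\|_\pi^2\qquad\text{for all }\tilde f\in V_k.\tag{6}$$

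*In particular, $f$ is a global minimizer. If $\pi>0$ almost everywhere, it is the only one.*

**Related work.** The formulation above and the use of the Lipschitz properties (2) come from [1]. A closely related integral parameterization appears in [6]. The proof in [1] establishes a trace inequality, invokes Muckenhoupt's characterization of Hardy weights [5], and checks that criterion for the Gaussian through the asymptotics of a Dawson-type integral. It then treats finiteness and continuity by separate estimates. Here (3) removes the trace inequality, the Hardy inequality is not needed, and finiteness is the case $f_2=0$ of the continuity estimate.

Regularity of $\mathcal L_k$ on $V_k$, and the view of $\mathcal R_k$ as a Lipschitz operator, are due to [2]. Our contribution in Proposition 2 is the shorter proof. On $V_k$ we do use a Gaussian Hardy inequality, which we prove in one line. That computation is classical: it is the Cauchy–Schwarz proof of Chernoff's variance inequality [4], as in Cacoullos [3].

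The paper [2] also excludes spurious local minima, using continuity of $\mathcal R_k^{-1}$ on maps whose derivative is bounded away from zero. Proposition 3 assumes that $g$ is $C^1$ with $g'>0$. In exchange, it needs no such bound on the map and covers all critical points.

## 4 Examples

### 4.1 Polynomial tails

A product of Student $t$ densities, each with more than two degrees of freedom, satisfies (4). It is not dominated by any multiple of a Gaussian. The Gaussian tail assumption of [1] is therefore not necessary for finiteness and continuity on $H^{1,k}$.

### 4.2 A target with no minimizer

On $H^{1,k}$, uniqueness of the global optimum has to be read as "at most one". Take $k=1$, the soft-plus $g$, and $\pi(t)=2\varphi(2t)\le2\varphi(t)$. Let $f^*(t)=bt$ with $g(b)=2$, so that $\mathcal R_1(f^*)=2t$. For compactly supported $h\in V_1$, the derivative formula (SM.4) below gives

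$$D\mathcal L_1(f^*)h=g'(b)\,\mathbb E_\pi\big[2th-\tfrac12h'\big]=0.$$

The first equality uses $\mathbb E_\pi[t]=0$, and the second is integration by parts with $\pi'=-4t\pi$. Such $h$ are dense in $V_1$, so $f^*$ is a critical point on $V_1$. By Proposition 3, any minimizer on $H^{1,1}$ would equal $f^*$, which is not in $L^2(\mathbb R)$. For existence on $V_k$ under further tail conditions, see [2].

## 5 Conclusion

The rectifier is the identity plus an integral of a Lipschitz function of $\partial f$. Once it is written this way, finiteness and continuity of the objective reduce to an elementary bound on the integral. Our optimality statement concerns the population objective on the full function space. It does not settle the corresponding question for the finite-dimensional empirical problems solved in practice.

## SM.1 Finiteness and continuity of the objective

**Proof of Proposition 1.** If $\pi\le C_\pi\eta$, then $\pi(y,t)\le C_\pi\varphi(t)$ and $\mathbb E_\pi[X_k^2]\le C_\pi$, so (4) holds with $A=C_\pi$. We may therefore assume (4).

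By Cauchy–Schwarz, $(Tv)(y,t)^2\le|t|\int_{\mathbb R}v(y,\tau)^2\,d\tau$. The first two bounds in (4) then give, respectively,

$$\|v\|_\pi\le\sqrt A\,\|v\|_{L^2},\qquad\|Tv\|_\pi\le\sqrt A\,\|v\|_{L^2}.\tag{SM.1}$$

Set $M=(2+L)\sqrt A$. The function $\xi\mapsto g(\xi)-\xi$ is $(1+L)$-Lipschitz and $\log g$ is $L$-Lipschitz. Hence (3) and (SM.1) yield

$$
\begin{aligned}
\|\mathcal R_k(f_1)-\mathcal R_k(f_2)\|_\pi&\le M\|f_1-f_2\|,\\
\|\log g(\partial f_1)-\log g(\partial f_2)\|_\pi&\le M\|f_1-f_2\|.
\end{aligned}\tag{SM.2}
$$

Both $\mathcal R_k(0)=g(0)t$ and the constant $\log g(0)$ belong to $L^2(\pi)$. Taking $f_2=0$ in (SM.2) thus shows that both terms of (1) are finite. For general $f_1,f_2$, (1) and (SM.2) give

$$|\mathcal L_k(f_1)-\mathcal L_k(f_2)|\le\Big(\tfrac12\|\mathcal R_k(f_1)\|_\pi+\tfrac12\|\mathcal R_k(f_2)\|_\pi+1\Big)M\|f_1-f_2\|.$$

Since $\|\mathcal R_k(f_i)\|_\pi\le\|\mathcal R_k(0)\|_\pi+M\|f_i\|$, this proves (5). $\square$

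## SM.2 The weighted space and critical points

**Proof of Proposition 2.** Cauchy–Schwarz, Tonelli's theorem and the identity $\int_\tau^\infty t\varphi(t)\,dt=\varphi(\tau)$ give

$$\int_0^\infty\!\Big(\int_0^t u\Big)^2\varphi(t)\,dt\le\int_0^\infty\! t\varphi(t)\int_0^t u(\tau)^2\,d\tau\,dt=\int_0^\infty\! u(\tau)^2\varphi(\tau)\,d\tau.$$

Apply this to $u(\tau)=v(y,\pm\tau)$, add the two bounds, and integrate in $y$ against the Gaussian density. The result is

$$\|Tv\|_\eta\le\|v\|_\eta.\tag{SM.3}$$

So (SM.1) holds with $A=C_\pi$ and with $\|v\|_\eta$ in place of $\|v\|_{L^2}$. The rest of §SM.1 applies unchanged and proves finiteness and (5) on $V_k$. The case $\pi=\eta$ of (SM.2) also shows that $\mathcal R_k:V_k\to L^2(\eta)$ is Lipschitz.

Now let $g\in C^1$, take $f,h\in V_k$, and put $s=\mathcal R_k(f)$. The difference quotients at $\varepsilon=0$ of $g(\partial f+\varepsilon\partial h)$ and of its logarithm converge pointwise and are bounded by $L|\partial h|$. They therefore converge in $L^2(\eta)$. By (SM.3), the directional derivative of $\mathcal L_k$ exists and equals

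$$D\mathcal L_k(f)h=\mathbb E_\pi\Big[s\,\Big(h(y,0)+T\big(g'(\partial f)\,\partial h\big)\Big)-\frac{g'(\partial f)\,\partial h}{g(\partial f)}\Big].\tag{SM.4}$$

Let $r=\pi/\eta\le C_\pi$, and let $T^*$ be the adjoint of $T$ on $L^2(\eta)$. Substituting $h(y,0)=h-T(\partial h)$ gives

$$D\mathcal L_k(f)h=\langle rs,\,h\rangle_\eta+\Big\langle\big(g'(\partial f)-1\big)\,T^*(rs)-r\,\frac{g'}{g}(\partial f),\ \partial h\Big\rangle_\eta .$$

This is a bounded linear functional of $h\in V_k$. Suppose that $f_n\to f$ in $V_k$, and put $s_n=\mathcal R_k(f_n)$. Then $rs_n\to rs$ and $T^*(rs_n)\to T^*(rs)$ in $L^2(\eta)$. The factors $g'(\partial f_n)$ and $(g'/g)(\partial f_n)$ are bounded by $L$ and converge in $\eta$-measure to the corresponding factors for $f$. By dominated convergence, the coefficients of $h$ and $\partial h$ converge in $L^2(\eta)$. The Gâteaux derivative is thus norm-continuous, so it is a continuous Fréchet derivative. $\square$

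**Proof of Proposition 3.** Multiplication by smooth cutoffs $\chi(x/n)$ shows that the compactly supported elements of $V_k$ are dense in $V_k$. These elements belong to $H^{1,k}$. In either case of the statement, it follows that $D\mathcal L_k(f)$ vanishes on all of $V_k$.

Put $s=\mathcal R_k(f)$ and $\tilde s=\mathcal R_k(\tilde f)$. Then $\tilde s-s=a+Tw$, where

$$a=\tilde f(y,0)-f(y,0),\qquad w=g(\partial\tilde f)-g(\partial f).$$

We have $w\in L^2(\eta)$ by (2), and so $a=\tilde s-s-Tw\in L^2(\eta)$. Also set $\lambda=\log g(\partial\tilde f)-\log g(\partial f)\in L^1(\pi)$. The inequality $\log z\le z-1$ gives $\lambda\le w/g(\partial f)$.

The sets $E_n=\{g'(\partial f)>1/n\}$ increase to $\mathbb R^k$, up to a null set. Define

$$w_n=w\,\mathbf 1_{E_n},\qquad h_n=a+T\big(w_n/g'(\partial f)\big).$$

Since $|w_n/g'(\partial f)|\le n|w|$, (SM.3) shows that $h_n\in V_k$. By (SM.4), the equation $D\mathcal L_k(f)h_n=0$ gives

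$$\mathbb E_\pi[s\,(a+Tw_n)]=\mathbb E_\pi[w_n/g(\partial f)]\ge\mathbb E_\pi[\lambda\mathbf 1_{E_n}].$$

Let $n\to\infty$. Dominated convergence and (SM.3) yield $\mathbb E_\pi[s(\tilde s-s)]\ge\mathbb E_\pi[\lambda]$. Consequently

$$\mathcal L_k(\tilde f)-\mathcal L_k(f)=\tfrac12\|\tilde s-s\|_\pi^2+\mathbb E_\pi[s(\tilde s-s)]-\mathbb E_\pi[\lambda]\ge\tfrac12\|\tilde s-s\|_\pi^2,$$

which is (6).

Finally, suppose that $\pi>0$ almost everywhere and that $\tilde f$ is also a minimizer. Then (6) forces $a+Tw=0$ almost everywhere. Differentiating in $t$ gives $w=0$, and then $a=0$. Since $g$ is injective, $f$ and $\tilde f$ have the same derivative in $t$ and the same value at $t=0$. Hence $\tilde f=f$. $\square$
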